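\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\tcal}{\mathcal{T}}

\begin{document}

\title{A Square Root Law for the Worst-Case Price of Disaggregation in Subset Sum Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many more bits a sketch needs when it is built from raw rows instead of from the fully aggregated table. Fix any family of filters on items with $w$-bit labels. Let $A$ be the size of the smallest randomized summary of the aggregated table that estimates the fraction of rows passing any one filter to within $\eps$, with probability $2/3$. We prove that there is a mergeable sketch for up to $n$ raw rows that is exactly unbiased and has standard deviation at most $\eps n$ for every filter and merge order. Its expected size is at most $A\min\{\sqrt w,1/\eps\}$, and also at most $A^2$, up to factors polylogarithmic in $A/\eps$.

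Both bounds are tight in the worst case, up to such factors. For small $\eps$ and every $w$ from a constant times $\log(1/\eps)$ to $1/\eps^2$, we give a family with $A=O(\log(1/\eps)/(\eps^2\sqrt w))$ for which streaming takes $\Omega(1/\eps^2)$ bits, even on i.i.d.\ streams and with many passes. The results concern stored bits only. Shared randomness and computation are free, and the sketch is not claimed to be efficient.
\end{abstract}

\section{Introduction}

Event logs spread the count of one item over many rows. An analyst who wants a small summary of such a log can first aggregate it and then compress the resulting table with full knowledge of its contents. This gives the best accuracy for a given size, but requires holding the table. The alternative is to sketch the rows as they come, merging partial sketches along the way.

Ting \cite{ting} studied this choice for two problems, arbitrary subset sums and frequent items. His Unbiased Space Saving sketch works on raw rows, and in his experiments it is as accurate as priority sampling \cite{dlt} on pre-aggregated data. He also observed that any unbiased rule for shrinking a sketch gives unbiased estimates. These findings suggest a general question. \emph{For an arbitrary workload of filters, how much can pre-aggregation save over an unbiased sketch of the raw rows?}

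The question is hard because a summary of the aggregated table may be any string of bits. It need not be a sample or a linear sketch. It may be biased, and it may be too short to hold even one label. Since it only has to answer each filter with good probability, it need not decode to any table, so there is no evident way to merge two such summaries.

We determine the worst-case saving up to logarithmic factors. For $w$-bit labels and additive error $\eps$ it is $\min\{\sqrt w,1/\eps\}$, when only stored bits are counted and shared randomness is free. There are three contributions.
\begin{enumerate}
\item We turn any summary of pre-aggregated data into an exactly unbiased mergeable sketch, which we call Reduce and Seal, with this overhead in expected size. The bound does not depend on the number of filters.
\item The same sketch has nearly quadratic expected size in terms of the summary, whatever the number of items. So for additive counting queries, a two-party argument always captures the square root of the streaming space, up to logarithmic factors.
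\item We construct filters for which both bounds are attained. Pre-aggregation can therefore give a polynomial saving in space, even for i.i.d.\ rows.
\end{enumerate}

Section \ref{sec:problem} defines the problem and states the two theorems, and section \ref{sec:related} discusses earlier sketches. Section \ref{sec:reductions} develops the reduction operations and section \ref{sec:sketch} assembles them. Section \ref{sec:properties} bounds the variance and size of the sketch and then gives the pathological filters.

\section{Disaggregated subset sums for a family of filters}
\label{sec:problem}

Let $U$ be a set of at most $2^w$ \emph{items}, $w\ge1$, and let $\fcal$ be a nonempty family of subsets of $U$, called \emph{filters}. A table is a nonempty multiset of rows, each labeled by an item. It has $n_{tot}$ rows, of which $n_S$ have their label in $S$. When $\fcal$ contains all subsets, estimating $n_S$ is the subset sum problem. When it contains the singletons, it is count estimation for frequent items. Ranges, marginals and hierarchies give other families. Throughout, $0<\eps\le1/4$, logarithms and entropies are in base 2, and $L=\lceil\log(1/\eps)\rceil$.

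A \emph{pre-aggregated summary} encodes the whole table using a random string shared with the decoder. For every table and every $S\in\fcal$, the decoder must return $n_S/n_{tot}$ to within $\eps$ with probability at least $2/3$. Let $A=A(\fcal,\eps)$ be the least positive number of bits that suffices.

A \emph{mergeable sketch} has three operations. One turns a row into a state, one merges two states, and one computes an estimate $\hat N_S$ from a state and a filter. They may use a shared random string and fresh coins. An \emph{input} is a binary tree with rows at its leaves, which specifies the order of the merges. A stream is the case in which every merge adds one row. The input and the filter are fixed independently of the randomness. The \emph{size} of a run is the length in bits of its longest state.

For summaries and sketches alike, we do not count the shared string, the descriptions of the operations, or scratch space within one operation. This is the model in which communication lower bounds for streams are proved; see \cite{wy}.

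\subsection{The price of disaggregation}

\begin{theorem}
\label{thm:upper}
For every $\fcal$, $\eps$ and $n$ there is a mergeable sketch such that, on every input with at most $n$ rows and for every $S\in\fcal$,
\[
\E\hat N_S=n_S,\qquad \var(\hat N_S)\le\eps^2n^2 .
\]
Its expected size on every such input is
\[
O\big(A\min\{\sqrt w,\,1/\eps\}\log^5(A/\eps)\big),
\]
and is also $O(A^2\log^6(A/\eps))$. The implied constants are absolute.
\end{theorem}

To make the error proportional to $n_{tot}$, one can keep an exact row count, run a copy for each capacity $1,2,4,\dots$, and drop copies whose capacity is exceeded. This multiplies the bound on the expected length of each state by $O(\log n)$.

\begin{theorem}
\label{thm:lower}
There are constants $c,C>0$ such that, for $\eps<c$ and every integer $w$ with $C\log(1/\eps)\le w\le1/\eps^2$, some family $\fcal$ on $w$-bit items has both of the following properties.
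\begin{enumerate}
\item[(a)] $A(\fcal,\eps)\le C\log(1/\eps)/(\eps^2\sqrt w)$.
\item[(b)] Let $n\ge25/\eps^2$ and $np\le2^{c/\eps^2}$. Suppose that a randomized algorithm makes $p$ passes over $n$ rows, is then given $S\in\fcal$, and returns $n_S$ to within $\eps n$ with probability at least $2/3$. Then it uses at least $c/\eps^2$ bits of memory. This holds even if it is only required to work when the rows are i.i.d.\ from an unknown distribution.
\end{enumerate}
\end{theorem}

Part (b) also applies to sketches with the guarantee of theorem \ref{thm:upper}. Average ten copies, abort when the size exceeds ten times its expected bound, and use the inequalities of Chebyshev and Markov. The ratio in theorem \ref{thm:lower} is $\Omega(\sqrt w/\log(1/\eps))$. At $w=\lfloor1/\eps^2\rfloor$ it separates $O(\eps^{-1}\log(1/\eps))$ from $\Omega(\eps^{-2})$, and the same family serves for longer labels. Hence neither $\min\{\sqrt w,1/\eps\}$ nor $A^2$ can be improved by more than polylogarithmic factors.

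\section{Related sketches}
\label{sec:related}

For the family of all subsets, Cohen et al.\ \cite{cdklt} gave composable weighted samples of unaggregated data and showed that exact variance optimality is impossible there. Their work and Ting's compare one kind of sample with another. Our benchmark is an arbitrary encoding, designed for the given filters.

Two generic conversions are folklore. One can sample $O(1/\eps^2)$ rows and summarize each separately, which loses a factor of about $1/\eps^2$. One can also amplify the summary until it answers all filters at once, so that it decodes to a table, and then merge and re-encode in levels. This loses a factor of $\log|\fcal|$, which can be as large as $2^w$. Sketches based on random halving and discrepancy \cite{mergeable,kll,kl} pay $w$ bits for each row they retain. Wang et al.\ \cite{wwxz} give a recent framework that saves space in merge-and-reduce by encoding coresets efficiently. It starts from an offline coreset algorithm, which we do not assume.

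Woodruff and Yang \cite{wy} compare streaming with two-party one-way communication for symmetric functions. They show that the two nearly agree for deterministic protocols on total functions and for product distributions, and can be far apart for promise problems. In our problem the filter can be correlated with the rows, and this correlation is the source of the gap. Gopalan et al.\ \cite{gmrsw} study the two-party cost of estimating expectations, of which $A$ is a one-way case. We know of no earlier general conversion with the overhead of theorem \ref{thm:upper}, and of no earlier polynomial separation for additive counting queries on insertion-only streams.

\section{Reduction operations}
\label{sec:reductions}

Following Ting, we shrink a sketch only by steps that preserve every expected count. We extract two such steps from the given summary. The first collapses pairs of labeled bins. The second replaces a block of labels by a short record. Both need the summary to be unbiased, so we arrange this first.

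\subsection{Removing the bias of a summary}

The proof combines antithetic multilevel Monte Carlo \cite{giles,bg} with randomized truncation \cite{rg}.

\begin{lemma}
\label{lem:unbiased}
There is an integer $a=\Theta(AL^3)$ with the following property. Using a shared string $R$ and private coins, any distribution $\mu$ on $U$ can be encoded as a prefix-free message $M$ of expected length at most $a$. From $(M,R)$ one obtains a function $Y$ on $\fcal$ with $\E Y(S)=\mu(S)$ and $\var\,Y(S)\le\eps^2$ for every $S$.
\end{lemma}

\begin{proof}
Fix $S$; the encoding will not depend on it. For a table $P$ with at least two rows, let $\mathrm{est}(P)$ be the median of $O(L)$ independent runs of the summary, clipped to $[0,1]$. It misses the true fraction by more than $\eps$ with probability at most $\eps^2$, so its mean squared error is at most $2\eps^2$.

For a single row $x$, rounding one run gives $1_S(x)$ with probability at least $2/3$. Let $g_j$ be the majority of the first $C_0(j+L)$ runs, with the constant $C_0$ chosen so that $g_j$ is wrong with probability at most $\eps^28^{-j}$. Draw an independent $\Gamma$ with $\Pr(\Gamma\ge j)=2^{-j}$. Send $\Gamma$ in unary together with the first $C_0(\Gamma+L)$ runs, and put
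\[
\mathrm{est}(x)=g_0+\sum_{j\ge1}1\{\Gamma\ge j\}\,2^j(g_j-g_{j-1}).
\]
The $j$th term has $L^2$ norm at most $4\eps2^{-j}$. So the series converges in $L^2$, its mean telescopes to $1_S(x)$, and its root mean squared error is at most $5\eps$. The expected length is $O(AL)$.

Let $\beta_j$ be the mean of $\mathrm{est}$ on $2^j$ independent rows from $\mu$. Then $\beta_0=\mu(S)$. For each $j=1,\dots,2L$, draw two fresh samples $P,P'$ of $2^{j-1}$ rows and form
\[
D_j=\mathrm{est}(P\cup P')-\tfrac12\big(\mathrm{est}(P)+\mathrm{est}(P')\big),
\]
where the union counts multiplicities. We have $\E D_j=\beta_j-\beta_{j-1}$. The true fractions cancel in $D_j$, so $\E D_j^2\le100\eps^2$. For a further sample $P^*$ of $4^L\ge\eps^{-2}$ rows, $\mathrm{est}(P^*)$ has variance at most $36\eps^2$. With independent randomness in all terms, $\mathrm{est}(P^*)-\sum_jD_j$ has mean $\beta_0$ and variance $O(L\eps^2)$. Average $O(L)$ independent copies.
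\end{proof}

If $\mu$ is random and independent of $R$, the length bound gives $H(M\mid R)\le a$. We use this repeatedly.

\subsection{Collapsing pairs of bins}

Two bins of equal weight can be collapsed without bias by giving both weights to one of the labels, chosen by a fair coin. We collapse many pairs at once with correlated coins, and record a correction on a fixed list of \emph{anchor} pairs. Since the anchors are fixed, their labels need not be stored. The argument adapts the entropy method for partial colorings \cite{beck}.

For a pair of items $p=(x,x')$, write $d_p(S)=1_S(x)-1_S(x')$.

\begin{lemma}
\label{lem:collapse}
Let $r\ge1$ and $k\ge8a/r$ be integers. There is a list of anchor pairs $\bar p_1,\dots,\bar p_g$, with $0\le g<rk$, such that the following holds. For any pairs $p_1,\dots,p_k$ there is a random vector $(\chi,\lambda)\in\{-1,0,1\}^k\times\{-1,0,1\}^g$ of mean zero, in which $\chi$ always has at least $k/4$ nonzero entries, with
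\[
\E\Big(\sum_{i\le k}\chi_id_{p_i}(S)+\sum_{j\le g}\lambda_jd_{\bar p_j}(S)\Big)^2\le24(\eps rk)^2
\qquad\text{for all }S\in\fcal .
\]
\end{lemma}

\begin{proof}
Suppose that every list of anchors fails. Then we can successively choose lists $\mathcal L_1,\dots,\mathcal L_r$ of $k$ pairs each, so that $\mathcal L_i$ admits no such vector when the anchors are $\mathcal L_1,\dots,\mathcal L_{i-1}$.

Let $y=(y_1,\dots,y_r)$ be uniform on $(\{0,1\}^k)^r$. Form a table of $rk$ rows by taking the first member of each pair whose bit is 1 and the second member of each other pair. Encode its empirical distribution by lemma \ref{lem:unbiased}. The chain rule gives
\[
\sum_iI(y_i;M\mid R,y_{>i})=I(y;M\mid R)\le a .
\]
Fix $i$ whose term is at most $a/r\le k/8$, and put $W=(M,R,y_{>i})$. Then $H(y_i\mid W)\ge7k/8$. Let $y'$ be a conditionally independent copy of $y$ given $W$, and set
\[
\chi=y_i-y_i',\qquad\lambda=y_{<i}-y'_{<i}.
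\]

Since $y_{>i}=y'_{>i}$, the sum in the lemma is the difference between the counts of $S$ in the tables of $y$ and $y'$. The triples $(y,M,R)$ and $(y',M,R)$ have the same law, so each count is within $\eps rk$ of $rkY(S)$ in $L^2$. The sum therefore has second moment at most $4(\eps rk)^2$.

Two independent bits of mean $\theta$ differ with probability $2\theta(1-\theta)$. This is at least $h(\theta)-1/2$, where $h$ is the binary entropy, because $h(\theta)\le1-(1-2\theta)^2/2$ by Pinsker's inequality. By subadditivity of entropy, the expected number of nonzero entries of $\chi$ is at least $7k/8-k/2=3k/8$. So it has at least $k/4$ of them with probability at least $1/6$. Condition on this event. The second moment grows by a factor of at most 6, and the mean is still zero because $y$ and $y'$ remain exchangeable. This contradicts the choice of $\mathcal L_i$.
\end{proof}

\subsection{Separating a linear part}

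Fix a distribution $\nu$ on $\fcal$ with full support, and let $\hcal=L^2(\nu)$, a finite dimensional Euclidean space. A distribution $\mu$ on $U$ defines the vector $f_\mu(S)=\mu(S)$. The differences $f_\mu-f_{\mu'}$ form a symmetric convex polytope $K$ in the unit ball of $\hcal$.

We need to describe points of $K$ at a coarse scale with far fewer than $a$ bits. This may be impossible if $K$ fills a space of dimension about $a$, but such directions can be handled with ordinary counters. The next lemma shows that they are the only obstacle. It is related to the Milman--Pisier bounds on Gaussian widths \cite{mp}, \cite[Chapter 9]{pisier}, and step 2 is the smoothing argument behind Pisier's $K$-convexity inequality. We give a direct proof, since we cannot afford any dependence on $\dim\hcal$.

\begin{lemma}
\label{lem:subspace}
There is a subspace $V\subseteq\hcal$ of dimension $O(aL)$ such that, for every $\delta>0$, the orthogonal projection of $K$ onto $V^\perp$ can be covered by $2^{O(aL^2\eps^2/\delta^2)}$ balls of radius $\delta$.
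\end{lemma}

\begin{proof}
Let $G$ be a standard Gaussian vector in $\hcal$. For a random vector $v$, write $\|v\|_2^2=\E\|v\|^2$.

\emph{Step 1.} We claim that any $K$-valued random vector $v$, coupled with $G$ in any way, satisfies
\begin{equation}
\label{eq:local}
\E\langle G,v\rangle\le3\sqrt a\,(\|v\|_2+2\eps).
\end{equation}
Write $v=f_\mu-f_{\mu'}$. Encode $\mu$ and $\mu'$ by lemma \ref{lem:unbiased} with fresh independent randomness, and let $Y$ be the difference of the decoded functions. Then $\E(Y\mid G,v)=v$ and $\|Y\|_2\le\|v\|_2+2\eps$. Let $u=Y/\|Y\|$, with $u=0$ if $Y=0$. It is a function of the two messages and of shared strings independent of $G$, so $I(G;u)\le2a$.

The Donsker--Varadhan inequality states that $\E F\le(\ln2)\,I(G;u)+\ln\E'e^F$ for a function $F$ of $(G,u)$, where $\E'$ treats $G$ and $u$ as independent. For $F=\langle G,u\rangle^2/4$ we have $\E'e^F\le\sqrt2$. Thus $\E\langle G,u\rangle^2\le(8a+2)\ln2\le9a$. Now \eqref{eq:local} follows from $\E\langle G,v\rangle=\E(\|Y\|\langle G,u\rangle)$ and Cauchy--Schwarz.

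\emph{Step 2.} For measurable $\phi:\hcal\to K$, let $T_\phi=\E[\phi(G)G^\top]$, so that $T_\phi G$ is the degree one part of the Hermite expansion of $\phi(G)$. These operators form a convex set $\tcal$. If $T_\phi\in\tcal$ and $\Pi$ is an orthogonal projection, then $T_\phi\Pi\in\tcal$, as is seen by replacing $\phi(G)$ with $\E(\phi(G)\mid\Pi G)$. We claim that the nuclear and Frobenius norms of every $T\in\tcal$ satisfy
\begin{equation}
\label{eq:nuclear}
\|T\|_*\le6\sqrt a,\qquad\|T\|_*\le3\sqrt a\,\|T\|_F+18L\eps\sqrt a .
\end{equation}
Let $T=T_\phi$ and choose an orthogonal map $O$ with $\tr(O^\top T)=\|T\|_*$. The first bound is \eqref{eq:local} for the standard Gaussian $OG$ and $v=\phi(G)$.

By Bernstein's inequality, a polynomial $q$ of degree at most $L$ satisfies $|q'(0)|\le2L\max_{|\theta|\le1/2}|q(\theta)|$. The Hahn--Banach theorem therefore gives a signed measure $\sigma$ on $[-1/2,1/2]$, of total variation at most 1, with $\int q\,d\sigma=q'(0)/(2L)$ for all such $q$. Define
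\[
\psi(x)=\int\E\,\phi\big(\theta x+\sqrt{1-\theta^2}\,G\big)\,d\sigma(\theta).
\]
This takes values in $K$, since $K$ is closed, convex and symmetric. Its Hermite part of degree $j$ is that of $\phi$ multiplied by $\int\theta^jd\sigma$. The multiplier is $1/(2L)$ for $j=1$, zero for the other $j\le L$, and at most $2^{-j}\le\eps$ in absolute value for $j>L$. Hence
\[
\|\psi(G)\|_2\le\frac{\|T\|_F}{2L}+\eps,\qquad\E\langle OG,\psi(G)\rangle=\frac{\|T\|_*}{2L},
\]
and \eqref{eq:local} gives the second bound.

\emph{Step 3.} Fix $T\in\tcal$ and put $b=36a$. Let $\Pi_j$ project away from its first $jb$ right singular vectors, and let $t_j=\|T\Pi_j\|_*$. Every singular value of $T\Pi_{j+1}$ is at most $t_j/b$, so $\|T\Pi_{j+1}\|_F^2\le t_j^2/b$. Applying \eqref{eq:nuclear} to $T\Pi_{j+1}$ gives
\[
t_{j+1}\le t_j/2+18L\eps\sqrt a .
\]
Since $t_0\le6\sqrt a$, we obtain $\tr(T\Pi_L)\le t_L\le42L\eps\sqrt a$.

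\emph{Step 4.} The projection $\Pi_L$ depends on $T$, but always lies in the compact convex set of symmetric operators $Q$ with $0\preceq Q\preceq\mathrm{Id}$ and $\tr(\mathrm{Id}-Q)\le Lb$. By the minimax theorem, a single such $Q$ satisfies $\tr(TQ)\le42L\eps\sqrt a$ for all $T\in\tcal$. As $\tr(T_\phi Q)=\E\langle QG,\phi(G)\rangle$, taking $\phi$ to be a maximizing vertex gives
\[
\E\max_{v\in K}\langle QG,v\rangle\le42L\eps\sqrt a .
\]
Let $V$ be spanned by the eigenvectors of $Q$ with eigenvalue below $1/2$. Then $\dim V\le2Lb$. If $\Pi$ projects onto $V^\perp$, then $Q^2\succeq\Pi/4$, so $QG$ is distributed as $\Pi G/2$ plus an independent centered Gaussian. Jensen's inequality gives
\[
\omega:=\E\max_{v\in\Pi K}\langle G,v\rangle\le84L\eps\sqrt a .
\]
Sudakov's inequality \cite[Chapter 5]{pisier} states that a set of Gaussian width $\omega$ can be covered by $2^{O(\omega^2/\delta^2)}$ balls of radius $\delta$. This proves the lemma.
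\end{proof}

\subsection{Sealing a block of bins}

A \emph{block} is a tuple $P\in U^k$, and $f_P(S)$ is the number of its entries in $S$. We want to store a block in about $a/r$ bits.

Imagine summarizing it together with $r-1$ random decoy blocks. The message then carries only $a/r$ bits of information about the real block, as in direct sum arguments \cite{cswy}, so it can be transmitted at about that cost. The encoder chooses the message first and draws decoys consistent with it afterwards, much as in bits-back coding \cite{hvc}. The difficulty is that the decoder must subtract decoys it has not seen. Lemma \ref{lem:subspace} splits each decoy into a coarse part, which is included in the message, a part in $V$, which is summed over all blocks in one set of counters, and a small remainder.

We use the channel simulation theorem of Li and El Gamal \cite[Theorem 1 and Section III]{leg}, which refines \cite{hjmr}. Let $P,\Omega$ be random variables on Polish spaces with $I=I(P;\Omega)<\infty$. Then there is a \emph{seed} $Z$, independent of $P$, such that $\Omega$ can be realized as a function of $(P,Z)$. Given $Z$, it has a prefix-free description of expected length at most $I+\log(I+1)+5$.

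Fix integers $r,k\ge1$. Let $\Lambda\subseteq V$ be the lattice generated by an orthonormal basis of $V$ scaled by $\eps k/\sqrt{\dim V}$, with $\Lambda=\{0\}$ if $V=\{0\}$.

\begin{lemma}
\label{lem:seal}
Let $\rho$ be a distribution on blocks with full support. Using a shared seed and private coins, a block $P$ can be turned into a prefix-free record and a vector $\zeta\in\Lambda$ with $\|\zeta\|\le2rk$. The record and the seed determine a vector $X\in\hcal$, and the following hold.
\begin{enumerate}
\item[(i)] For every $P$ and $S$, the estimate $X(S)-\zeta(S)$ has mean $f_P(S)$ and variance at most $v(S)$. Here $v$ does not depend on $P$, and $\sum_S\nu(S)v(S)\le5(\eps rk)^2$.
\item[(ii)] For $P$ drawn from $\rho$, the record has expected length $O(1+aL^2/r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $f_P$ lie in a translate of $kK$. By lemma \ref{lem:subspace} with $\delta=\eps\sqrt r$, the projection of $f_P$ onto $V^\perp$ is within $\eps k\sqrt r$ of a point $c(P)$ in a fixed set of size $2^{O(aL^2/r)}$. Let $z(P)\in\Lambda$ be nearest to its projection onto $V$. Then
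\[
f_P=z(P)+c(P)+e(P),\qquad\|z(P)\|\le2k,\qquad\|e(P)\|\le2\eps k\sqrt r .
\]
Let $\bar e$ be the mean of $e(P)$ under $\rho$.

Consider the following experiment. Draw $P_1,\dots,P_r$ independently from $\rho$, and an independent uniform index $i\in\{1,\dots,r\}$. Encode the empirical distribution of the $rk$ rows by lemma \ref{lem:unbiased}, obtaining $M$, $R$ and $Y$. Put
\[
W=(M,c(P_1),\dots,c(P_r)),\qquad\Omega=(R,i,P_{>i},W).
\]
The block $P_i$ has law $\rho$ and is independent of $(R,i,P_{>i})$. By the chain rule,
\[
I(P_i;\Omega)=\frac1r\sum_{j=1}^rI(P_j;W\mid R,P_{>j})\le\frac{H(W\mid R)}r=O(aL^2/r).
\]

To seal $P$, simulate the channel from $P_i$ to $\Omega$ on the input $P$. The description of $\Omega$ is the record, which proves (ii). The encoder then privately draws $P_{<i}$ from its conditional law given $\Omega$ and $P_i=P$. Because $\rho$ has full support, for every $P$ all these variables have their law in the experiment conditioned on $P_i=P$. Define
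\[
\zeta=\sum_{j<i}z(P_j),\qquad X=rkY-\sum_{j>i}f_{P_j}-\sum_{j<i}\big(c(P_j)+\bar e\big).
\]
The vector $X$ is a function of $\Omega$, and
\[
X-\zeta-f_P=\Big(rkY-\sum_{j=1}^rf_{P_j}\Big)+\sum_{j<i}\big(e(P_j)-\bar e\big).
\]
Given $i$ and all the blocks, the first term has mean zero and variance at most $(\eps rk)^2$ at each $S$. Given $i$ and $P_i$, the second is a sum of fewer than $r$ independent centered terms. The two terms are therefore centered and uncorrelated. We may take
\[
v(S)=(\eps rk)^2+r\sum_{P'}\rho(P')\,e(P')(S)^2,
\]
whose average under $\nu$ is at most $(\eps rk)^2+4\eps^2r^2k^2$.
\end{proof}

\section{Reduce and Seal}
\label{sec:sketch}

The sketch thins the rows, collapses pairs of bins through $J$ levels, and seals the survivors in about $r^2$ blocks. Ignoring logarithms, it holds $a/r$ labels of $w$ bits and $r^2$ records of $a/r$ bits. The two costs balance at $r=\sqrt w$. Precisely, set
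\[
m=\lceil1/\eps\rceil^2,\qquad r=\min\{\lceil\sqrt w\rceil,\lceil1/\eps\rceil\},\qquad k=\min\{\lceil8a/r\rceil,\lceil m/r^2\rceil\},
\]
and let $J\ge0$ be the least integer with $2^Jkr^2\ge m$. Then $J=O(L)$, and since $r^2\le m$,
\begin{equation}
\label{eq:scale}
m\le2^Jkr^2\le2m .
\end{equation}
If $J\ge1$, then $k=\lceil8a/r\rceil$ and we fix anchors by lemma \ref{lem:collapse}. If $J=0$, there are no anchors. The shared string consists of $r^2$ independent seeds for lemma \ref{lem:seal}. The distributions $\nu$ and $\rho$ are chosen in the next section. Algorithm \ref{alg:main} gives the operations.

\begin{algorithm}
\begin{itemize}
\item \textbf{State.} Keep labeled bins at levels $0,\dots,J$, where a bin at level $j$ has weight $2^j$. Also keep an integer counter $\alpha_l$ for each anchor, a list of records with their seed numbers, and a vector $\zeta_{tot}\in\Lambda$.
\item \textbf{Row.} Start from the empty state, add $Poisson(m/n)$ bins with the row's label at level 0, and compact.
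\item \textbf{Merge.} Concatenate the bins and the records, add the counters and the vectors, and compact.
\item \textbf{Compact.} Bins are always taken in list order.
\begin{itemize}
\item For $j=0,\dots,J-1$, while level $j$ has at least $2k$ bins, pair up $2k$ of them and draw $(\chi,\lambda)$ from lemma \ref{lem:collapse}. If $\chi_i=1$, move the first bin of pair $i$ up one level and delete the second. If $\chi_i=-1$, do the opposite. If $\chi_i=0$, leave both. Add $2^j\lambda$ to $\alpha$.
\item While level $J$ has at least $k$ bins, remove $k$ of them and seal them with a uniformly chosen seed. Append the record and add $\zeta$ to $\zeta_{tot}$.
\end{itemize}
\item \textbf{Query.} Return
\[
\hat N_S=\frac nm\Big[\sum_{\text{bins in }S}\text{weight}+\sum_l\alpha_ld_{\bar p_l}(S)+2^J\Big(\sum_{\text{records}}X(S)-\zeta_{tot}(S)\Big)\Big].
\]
\end{itemize}
\caption{Reduce and Seal}
\label{alg:main}
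\end{algorithm}

\begin{table}
\centering
\begin{tabular}{c|l}
Notation & Meaning\\ \hline
$A,\ a$ & Size of the given summary and of its unbiased version\\
$N,\ m$ & Number of bins created from rows, and a bound on its mean\\
$k$ & Pairs in one collapse, and labels in one block\\
$r$ & Compression factor in sealing\\
$J$ & Level at which bins are sealed\\
$B$ & Number of sealed blocks\\
$\nu,\ \rho$ & Distributions on filters and blocks used in sealing
\end{tabular}
\caption{Symbols used in the analysis}
\end{table}

\section{Sketch Properties}
\label{sec:properties}

We prove theorem \ref{thm:upper} first. After disposing of families of low rank, we bound the variance and size on average over an arbitrary distribution of inputs and filters. A minimax argument then removes the distribution.

Let $N$ be the total number of bins created from rows. On every input with at most $n$ rows, $\E N\le m$ and $\E N^2\le2m^2$. The number created with a label in $S$ has mean $mn_S/n$ and variance at most $m\le\eps^2m^2$.

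\subsection{Filters of low rank}

A similar dichotomy for two-way protocols appears in \cite[Theorem 1.6]{gmrsw}.

\begin{lemma}
\label{lem:rank}
Let $\varrho$ be the real rank of the matrix $(1_S(x))_{S\in\fcal,\,x\in U}$. Then $\min\{\varrho,1/\eps\}=O(AL)$.
\end{lemma}

\begin{proof}
Let $q=\min\{\varrho-1,\lfloor1/(3\eps)\rfloor\}$, and assume $q\ge1$. Choose items $x_0,\dots,x_q$ with independent columns. Then choose $q$ filters on which the $q$ differences from the column of $x_0$ remain independent. For $y\in\{0,1\}^q$, form the table whose $i$th row is $x_i$ if $y_i=1$ and $x_0$ otherwise. Its counts on these filters determine $y$.

Since $\eps q\le1/3$, rounding the summary's answer recovers each count with probability at least $2/3$. So $O(L)$ independent copies recover all the counts, and hence $y$, with probability at least $2/3$. A message of $b$ bits identifies a uniform $y$ with probability at most $2^{b-q}$. Thus $q=O(AL)$.
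\end{proof}

Suppose that $\varrho\le1/\eps$, so that $\varrho=O(AL)$. Choose $\varrho$ filters whose indicators span the indicators of all filters. Thin the rows as in algorithm \ref{alg:main} and keep exact counts of the created bins in these $\varrho$ filters. They determine the count for every filter. This sketch is mergeable and unbiased, with variance at most $\eps^2n^2$ and expected size $O(AL^2)$. So theorem \ref{thm:upper} holds in this case.

From now on we may assume $1/\eps=O(AL)$. In particular $r=O(a)$, and the second size bound in theorem \ref{thm:upper} follows from the first.

\subsection{Variance}

Fix any joint distribution $\pi$ of an input with at most $n$ rows and a filter. Let $\nu$ be the average of its filter marginal and the uniform distribution on $\fcal$.

The bins evolve without regard to the results of sealing, so their evolution depends on neither $\nu$ nor $\rho$. Let $\kappa(P)$ be the expected number of times that block $P$ is sealed when the input is drawn from $\pi$. Collapsing preserves the total weight of the bins. By \eqref{eq:scale}, on every input,
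\begin{equation}
\label{eq:blocks}
B\le\frac N{2^Jk}\le\frac{Nr^2}m,\qquad\E B\le r^2,\qquad\E B^2\le2r^4 .
\end{equation}
Take $\rho$ proportional to $\kappa$ plus the uniform distribution on blocks. It has full support, and $\kappa\le(r^2+1)\rho$.

\begin{lemma}
\label{lem:variance}
The sketch is unbiased for every input and filter. The average of $\var(\hat N_S)$ under $\pi$ is at most $217\eps^2n^2$.
\end{lemma}

\begin{proof}
Fix an input and $S$, and consider the bracket in the query formula. Reveal the Poisson variables first, then the collapses, and last the sealing operations. We show that each stage adds an error of conditional mean zero, so the variances add. The first stage contributes at most $\eps^2m^2$.

A collapse at level $j$ changes the bracket by $2^j$ times the sum in lemma \ref{lem:collapse}. This is a martingale difference with conditional variance at most $24\cdot4^j(\eps rk)^2$. At most $N/2^j$ bins ever enter level $j$, and every collapse there removes at least $k/2$ of them. By \eqref{eq:scale}, the second stage contributes at most
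\[
\E\sum_{j<J}\frac{2N}{2^jk}\cdot24\cdot4^j(\eps rk)^2\le48\eps^2m\cdot2^Jkr^2\le96\eps^2m^2 .
\]

Sealing $P$ changes the bracket by $2^J(X(S)-\zeta(S)-f_P(S))$. Condition on the blocks and their seed numbers. By lemma \ref{lem:seal}, each change has mean zero and variance at most $4^Jv(S)$. Changes with different seed numbers are independent, and those with the same number have covariance at most $4^Jv(S)$. Two blocks choose the same number with probability $1/r^2$. By \eqref{eq:blocks}, the third stage contributes at most
\[
4^Jv(S)\,\E(B+B^2/r^2)\le3\cdot4^Jr^2v(S).
\]
This bound does not depend on the input, so correlation between the input and $S$ does no harm. The filter marginal of $\pi$ is at most $2\nu$. The average of the bound is thus at most $30\eps^2(2^Jkr^2)^2\le120\eps^2m^2$. Add the three contributions and multiply by $(n/m)^2$.
\end{proof}

\subsection{Space complexity}

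\begin{lemma}
\label{lem:size}
The expected size, averaged under $\pi$, is at most a number $s=O(Ar\log^5(A/\eps))$ that does not depend on $\pi$.
\end{lemma}

\begin{proof}
\emph{Labels.} If $r=\lceil1/\eps\rceil$, then $k=1$ and $J=0$. Every bin is sealed at once and no label is stored. Otherwise $w\le r^2$, and a state has fewer than $2k(J+1)$ labels. They take $O(Lkr^2)=O(aLr)$ bits, since $r=O(a)$.

\emph{Records.} No record is ever deleted, so the list is longest at the root. By $\kappa\le(r^2+1)\rho$ and lemma \ref{lem:seal}(ii), its expected length is $O(r^2(1+aL^2/r))=O(aL^2r)$. The seed numbers and delimiters add $O(r^2L)$ bits in expectation.

\emph{Counters.} There are $O(a)$ anchor counters. By the count of collapses above, each has magnitude at most $2JN$ at every node. The vector $\zeta_{tot}$ has $O(aL)$ integer coordinates in $\Lambda$, each of magnitude at most $2Nr\sqrt{\dim V}/\eps$. By concavity of the logarithm, all the counters take $O(aL\log(A/\eps))$ bits in expectation.

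Adding these and substituting $a=O(AL^3)$ proves the lemma.
\end{proof}

\subsection{Arbitrary inputs}

\begin{proof}[Proof of theorem \ref{thm:upper}]
There are finitely many pairs of an input with at most $n$ rows and a filter. For a sketch that is unbiased on all of them, define its cost on a pair to be
\[
\frac{\var(\hat N_S)}{\eps^2n^2}+\frac{\text{expected size}}s .
\]
The sketches above have finite cost on every pair, because $\nu$ and $\rho$ have full support. Choosing among finitely many unbiased sketches with the shared string gives an unbiased sketch whose costs are the corresponding averages. So the attainable finite cost vectors form a convex set.

Suppose that this set contained no vector with all coordinates below 219. A separating hyperplane would give a distribution $\pi$ under which every such sketch has average cost at least 219. This contradicts lemmas \ref{lem:variance} and \ref{lem:size}. Hence one sketch has cost below 219 on every pair. The average of 219 independent copies has the stated variance and size.
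\end{proof}

\subsection{Pathological filters}

We now prove theorem \ref{thm:lower}. The filters are random sets of about $1/\eps^2$ items. There are few enough of them that they overlap little. An encoder holding the table can then list all filters that collect much mass from light items, and answer the rest from a small sample. On the other hand, there are more filters than bits in the description of a small streaming algorithm. Such an algorithm cannot be tailored to the family, so it does little better on it than on a fresh random set.

Let $|U|=2^w$, and put
\[
t=\lfloor(200\eps)^{-2}\rfloor,\qquad\Phi=16\cdot2^w4^t .
\]
For a tuple $\xi\in U^t$, let $S_\xi$ be its set of entries. Draw $\Phi$ independent uniform tuples and let $\fcal$ consist of their sets. We take $c$ small and $C$ large, so that $t$ is large and $2^w$ exceeds any fixed power of $1/\eps$ that is needed. We show that (a) fails with probability at most $1/8$ and (b) with probability less than $1/2$.

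\begin{proof}[Proof of theorem \ref{thm:lower}(a)]
Put
\[
d=\Big\lceil\frac{2\log(8\Phi)}w\Big\rceil=O\Big(\frac1{\eps^2w}\Big),\qquad\tau=\frac\eps{10\sqrt d},\qquad\ell=\Big\lceil\frac1{d\tau}\Big\rceil=O(1/\eps).
\]
Reveal the $t\ell$ entries of $\ell$ given tuples in order. Each repeats an earlier entry with conditional probability at most $t\ell2^{-w}$. Since $(t\ell)^4\le2^w$, the probability of at least $d\ell$ repeats is at most
\[
(t\ell)^{d\ell}(t\ell2^{-w})^{d\ell}\le2^{-wd\ell/2}\le(8\Phi)^{-\ell}.
\]
So with probability at least $7/8$, any $\ell$ distinct filters satisfy
\begin{equation}
\label{eq:overlap}
\sum_{x\in U}(\deg(x)-1)_+\le d\ell,
\end{equation}
where $\deg(x)$ counts those among them that contain $x$. Assume this holds.

Let $\mu$ be the empirical distribution of a table. Call $x$ \emph{light} if $\mu(x)<\tau$. Call a filter \emph{frequent} if its light items have total mass above $2d\tau$. If there were $\ell$ frequent filters, \eqref{eq:overlap} would give
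\[
2d\tau\ell<\sum_{x\text{ light}}\mu(x)\deg(x)\le1+d\tau\ell,
\]
contrary to $d\tau\ell\ge1$. So at most $1/\tau$ filters are frequent.

The summary lists each frequent filter with its mass, rounded to within $\eps$. It also holds a probability proportional to size sample, which includes each $x$ independently with probability $\min\{1,\mu(x)/\tau\}$. A sampled light item has weight $\tau$. The other items have weight $\mu(x)$ rounded to within $\eps\tau/10$, for a total rounding error of at most $\eps/10$. The summary gives up if the sample has more than $10/\tau$ items, which has probability at most $1/10$.

A frequent filter is answered from the list. Any other filter is answered by its weight in the sample. Before rounding, this is unbiased with variance at most $\tau\cdot2d\tau=\eps^2/50$. By Chebyshev's inequality, the error exceeds $\eps$ with probability at most $1/40$.

Finally, replace the stored items and filters by shared random fingerprints. A query looks up one filter and at most $t$ items among $O(1/\tau)$ entries. With $O(L)$ bits per fingerprint, a false match has probability at most $1/100$. The total failure probability is below $1/3$, and the size is $O(L/\tau)=O(L/(\eps^2\sqrt w))$.
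\end{proof}

For (b), associate a random stream with each tuple $\xi$. Independently for $i\le t$, let $x_i=\xi_i$ with probability $1/2$, and let $x_i$ be uniform on $U$ otherwise. The stream consists of $n$ independent uniform draws from the list $x_1,\dots,x_t$. Given the list, it is i.i.d. The next lemma is a form of the one-way lower bound for gap Hamming distance \cite{jks}.

\begin{lemma}
\label{lem:fresh}
Let $\xi$ be uniform on $U^t$ and $n\ge25/\eps^2$. Let $M$ be a function of the stream with at most $2^{t/8}$ values. Any function of $(M,\xi)$ is within $\eps n$ of $n_{S_\xi}$ with probability at most $0.3$.
\end{lemma}

\begin{proof}
Take independent uniform $u\in U^{t\times\{0,1\}}$ and $y,z\in\{0,1\}^t$, and set $x_i=u_{i,y_i}$ and $\xi_i=u_{i,z_i}$. This gives the required joint law. Let $\mathrm{ag}(y,z)$ count the coordinates on which $y$ and $z$ agree.

The entries of $u$ are distinct except with probability $2t^22^{-w}\le0.01$. When they are, $n_{S_\xi}$ is binomial with mean $n\,\mathrm{ag}(y,z)/t$, and it is within $\eps n$ of its mean except with probability $0.01$. Outside these exceptions, a successful estimate multiplied by $t/n$ is within $2\eps t\le\sqrt t/100$ of $\mathrm{ag}(y,z)$. Let $\theta$ be the probability of this last event. It suffices to show that $\theta\le1/4$.

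The vector $z$ is independent of $(u,y,M)$. Let $y'$ be a conditionally independent copy of $y$ given $(u,M)$, drawn independently of $z$. Given $(u,M,z)$, the estimate is fixed and $y,y'$ are i.i.d. By Jensen's inequality,
\[
\theta^2\le\Pr\big(|\mathrm{ag}(y,z)-\mathrm{ag}(y',z)|\le\sqrt t/50\big).
\]
A Hamming ball of radius $t/4$ has uniform measure at most $e^{-t/8}$. Given $(u,M)$, its probability under the law of $y'$ is at most $e^{-t/8}/\Pr(M\mid u)$. Summing over $M$, the vectors $y$ and $y'$ are within distance $t/4$ with probability at most $(2/e)^{t/8}$.

Otherwise, given $y$ and $y'$, the difference of agreements is a sum of at least $t/4$ independent signs. It has a fixed parity and takes each value with probability at most $2/\sqrt t$. So for large $t$,
\[
\theta^2\le(2/e)^{t/8}+\Big(\frac{\sqrt t}{50}+1\Big)\frac2{\sqrt t}\le\frac1{16}.\qedhere
\]
\end{proof}

The last step is a sampling and union bound argument in the manner of Newman \cite{newman}, applied here to filters and algorithms.

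\begin{proof}[Proof of theorem \ref{thm:lower}(b)]
Let $b=\lfloor t/8\rfloor$. A deterministic streaming encoder with $b$ bits and $np\le2^t$ steps is specified by $n$, $p$, and one transition table $\{0,1\}^b\times U\to\{0,1\}^b$ for each step. We may take its initial state to be zero. Since $b2^b\le2^t$, there are at most $4^t\cdot2^{2^w4^t}$ encoders.

For an encoder $g$ and a tuple $\xi$, let $\varphi_g(\xi)$ be the largest probability with which a function of the final state estimates $n_{S_\xi}$ to within $\eps n$, on the random stream of $\xi$. This definition does not involve $\fcal$. By lemma \ref{lem:fresh}, $\varphi_g$ has mean at most $0.3$ on uniform tuples. By Hoeffding's inequality, its average over the $\Phi$ drawn tuples exceeds $0.6$ with probability at most $e^{-0.18\Phi}=e^{-2.88\cdot2^w4^t}$. A union bound shows that, with probability above $1/2$, this happens for no encoder.

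Fix such a draw, and suppose that an algorithm as in (b) uses at most $b$ bits. Choose one of the $\Phi$ tuples uniformly, run the algorithm on its stream, and query its filter. The success probability is at least $2/3$, and it stays so for some fixing of all the algorithm's coins. That fixing gives an encoder $g$ for which the average of $\varphi_g$ is at least $2/3$, a contradiction. For small $c$ we have $t\ge b\ge c/\eps^2$, which completes the proof.
\end{proof}

\section{Conclusion}

For counting queries with additive error $\eps$ on $w$-bit items, access to the aggregated table saves at most a factor of $\min\{\sqrt w,1/\eps\}$ in stored bits, and some families of filters realize this saving, both up to logarithmic factors. Exact unbiasedness and arbitrary merges come at no further cost in this worst case. When labels have polylogarithmic length the loss is polylogarithmic, so Ting's finding that little is lost by skipping aggregation extends in this sense to every workload. For long labels it can fail by a polynomial factor.

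Our sketch is obtained through minimax arguments and channel simulation, and we give no efficient implementation. We have not optimized the logarithmic factors. Finally, the benchmark sees the whole table at once. Whether a small streaming algorithm can gain from merely receiving each item's rows consecutively is a different question, which we leave open.

\end{document}
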